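# Stability and Minimax Regret of Empirical Bayes Disease Maps for Spatio-Temporal Log-Gaussian Cox Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A disease map is commonly produced by fitting a log-Gaussian Cox process to one point pattern and then computing the posterior as if the fitted model were true. We determine how much is lost in this step. Consider planar regions, bounded log mean intensities, and Hölder continuous covariances that decay at least as fast as the inverse eighth power of distance. We prove that the posterior mean of the latent field, measured in root mean square over the region, is a Lipschitz function of the mean intensity and the covariance. The bound holds for every point pattern, and its constant depends on the region and the data only through an empirical moment of the cell counts. Hence every uniformly consistent fit within this class yields an asymptotically optimal map. We then study the functional principal component model with a known offset, a bounded number of components, $r\ge1$ temporal derivatives, and unknown, exponentially decaying score covariances that are Hölder of order $\alpha\in(0,2]$ at the origin. On a square of area $A$, the minimax regret relative to the Bayes map is $A^{-(1+\alpha)/(2+\alpha)}+A^{-2r/(2r+1)}$, up to a logarithmic factor. Finally, if the events are Poisson with an arbitrary bounded intensity, a cross-validated map from this model is asymptotically as good, in deviance, as the best one chosen with hindsight.

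**Keywords:** Empirical Bayes; False discovery rate; Functional data; Latent process; Minimax regret; Point process; Posterior stability

## 1 Introduction

Log-Gaussian Cox processes (LGCPs) are a standard tool for mapping disease risk from the locations and times of cases (Møller et al., 1998; Brix and Diggle, 2001). Their likelihood is intractable, so an analysis often has two stages. The intensity and the covariance are estimated from the events and their pairs, and the estimates are then inserted into the posterior of the latent field. Li and Guan (2014) developed this approach for a latent field with a functional principal component expansion. They obtained convergence rates for the first stage and used the second to locate areas of high cancer risk. Their theory does not cover the resulting maps. We ask whether such maps approach the one that would be drawn if the model were known, and how fast any method can approach it.

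The gap between the two risks is the empirical Bayes regret. For independent Poisson counts its minimax order is known (Polyanskiy and Wu, 2021), but the oracle there uses no neighboring observations. Wu, Weinstein and Blei (2025) formulated empirical Bayes methods for structured latent variables, including stationary Gaussian fields. The effect of a misspecified or estimated covariance has been studied in detail for linear prediction (Stein, 1999; Putter and Young, 2001), and De Castro et al. (2017) controlled plug-in posteriors in finite-state hidden Markov models. Sprungk (2020) proved general Lipschitz bounds for a posterior as a function of its prior. His constants involve the inverse of the normalizing constant and deteriorate as data accumulate. Mastrilli (2025) derived minimax rates for second-order summaries of a point process. We know of no earlier regret bound for the latent field of an LGCP observed once.

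Three difficulties arise. First, the posterior is not Gaussian and couples the whole region, so small errors in the prior might accumulate as the region grows. Second, the same events are used for fitting and for prediction. Third, the fitted posterior is evaluated at data that the fitted model did not generate, so averaging under that model is of no help.

We overcome all three with an inequality that holds for each fixed point pattern (Theorem 1). It requires a bounded log mean intensity and a Hölder continuous, polynomially decaying covariance, but neither stationarity nor a small latent variance. It shows that plug-in maps and hot spot probabilities are valid for any uniformly consistent fit in this class (Corollary 1). For the principal component model with a known offset and exponential spatial decay, it leads to the minimax regret up to logarithms, for both parametric and nonparametric spatial covariances (Theorem 2). It also gives a guarantee for arbitrary bounded risk surfaces (Theorem 3).

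Section 2 describes the model, Section 3 the procedures and Section 4 the results. The assumptions are listed in Appendix A and the proofs are in Appendix B.

## 2 Model Assumptions

Let $D\subset\mathbb R^2$ be a union of $A$ closed unit lattice squares, indexed by $k\in\mathbb Z^2$. Put $T=[0,1]$ and $W=D\times T$, and write $x=(s,t)$. The cell $Q_k$ is the product of the $k$th square with $T$.

A model is a pair $\theta=(\rho,R)$. Under $\theta$, $Y$ is a centered Gaussian field with covariance $R$, and given $Y$ the pattern $N$ is Poisson with intensity
$$
\Lambda(x)=\rho(x)\exp\{Y(x)-R(x,x)/2\}. \tag{1}
$$
Thus $\rho$ is the mean intensity and $e^R$ is the pair correlation function. We write $\Theta$ for the class of models in Assumption 1.

In the model of Li and Guan (2014), $\log\rho$ is a linear function of covariates plus a trend $\gamma(t)$, and
$$
Y(s,t)=\sum_{j=1}^p\xi_j(s)\psi_j(t),\qquad R(x,x')=\sum_{j=1}^pC_j(s-s')\psi_j(t)\psi_j(t'). \tag{2}
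$$
The $\psi_j$ are orthonormal, and the scores $\xi_j$ are independent stationary Gaussian fields with covariances $C_j$. We also write this kernel as $R(u,t,t')$, where $u$ is the spatial lag. Covariates are treated as fixed.

For the rate results we take $\rho=\rho_0e^\gamma$ with a known offset $\rho_0$, such as population density. The resulting class, specified in Assumptions 2 and 3, is denoted by $\Theta_F$. No separation between the eigenvalues $C_j(0)$ is required.

## 3 Estimation procedure

### 3.1 Prediction of the latent field

For a finite pattern $N$, put $\Phi=\int\log\Lambda\,dN-\int\Lambda\,dx$. The posterior expectation of a functional $F(Y)$ is
$$
\langle F\rangle_\theta=E(Fe^\Phi)/E(e^\Phi),
$$
where $N$ is held fixed. The latent map and the risk map are
$$
y_\theta(x)=\langle Y(x)\rangle_\theta,\qquad \lambda_\theta(x)=\langle\Lambda(x)\rangle_\theta .
$$
Under (2), $y_\theta$ combines the posterior mean scores with the eigenfunctions. The empirical Bayes map based on an estimator $\hat\theta$ is $y_{\hat\theta}$. The regret of any predictor $\hat y$ is
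$$
\operatorname{Reg}(\hat y,\theta)=\frac{E_\theta\|\hat y-Y\|^2-E_\theta\|y_\theta-Y\|^2}{A}=\frac{E_\theta\|\hat y-y_\theta\|^2}{A}, \tag{3}
$$
where $\|\cdot\|$ denotes the $L^2$ norm.

To describe hot spots, let $Y_k(\psi)=\int_{Q_k}\psi(t)Y(x)\,dx$. Under (2), $Y_k(\psi_j)$ is the average of $\xi_j$ over the $k$th square.

### 3.2 Estimation of the moment functions

Let $D=[0,n]^2$, so that $A=n^2$. Define $\varepsilon=\varepsilon_A$ by
$$
\varepsilon_A^2=\begin{cases}A^{-(1+\alpha)/(2+\alpha)}+A^{-2r/(2r+1)}&\text{for nonparametric }C_j\text{ (Assumption 3a)},\\ A^{-2r/(2r+1)}&\text{for parametric }C_j\text{ (Assumption 3b)}.\end{cases} \tag{4}
$$
Put $\ell=4M\log A$, with $M$ as in Assumption 3. Represent $\theta\in\Theta_F$ by
$$
\mathbf m(\theta)=\big(e^{\gamma(t)},\ e^{\gamma(t)+\gamma(t')+R(u,t,t')}\big)\in\mathcal H=L^2(T)\oplus L^2([-\ell,\ell]^2\times T^2).
$$
Let $\mathcal N$ be a smallest subset of $\Theta_F$ whose image is an $\varepsilon\log^2A$-net of $\mathbf m(\Theta_F)$.

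Divide $D$ into $J=\lceil n\varepsilon\log^2A\rceil^2$ equal squares. Let $B_i$ be the square concentric with the $i$th one and with half its side. For $f=(f_1,f_2)\in\mathcal H$, set
$$
\hat m_i(f)=\frac1{|B_i|}\sum_{x\in N,\ s\in B_i}\Bigg\{\frac{f_1(t)}{\rho_0(x)}+\sum_{x'\in N\setminus\{x\},\ |s'-s|\le\ell}\frac{f_2(s'-s,t,t')}{\rho_0(x)\rho_0(x')}\Bigg\}.
$$
Let $\mathcal F$ consist of the nonzero differences of elements of $\mathbf m(\mathcal N)$, scaled to unit norm. Our estimator is
$$
\hat\theta=\arg\min_{\theta\in\mathcal N}\ \max_{f\in\mathcal F}\big|\operatorname{median}_i\hat m_i(f)-(f,\mathbf m(\theta))\big|. \tag{5}
$$
It combines the minimum distance method of Yatracos (1985) with the median of means (see Lugosi and Mendelson, 2019), and uses only events and pairs of events.

### 3.3 Selection without the Gaussian assumption

When the model is in doubt, we select $\theta$ by thinning, as in Cronie et al. (2024). Assign each event independently to a validation pattern $N''$ with probability $\varepsilon$, and let $N'$ be the remainder. Write $\lambda'_\theta$ for the risk map computed from $N'$. Let $\tilde\theta$ minimize
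$$
\mathrm{CV}(\theta)=\int_W\lambda'_\theta\,dx-\varepsilon^{-1}\sum_{x\in N''}\log\lambda'_\theta(x) \tag{6}
$$
over $\mathcal N$. The reported map is $\lambda_{\tilde\theta}$, computed from all of $N$.

## 4 Asymptotic properties

For two models $\theta_0$ and $\theta_1$, put
$$
a=\log\rho_1-\log\rho_0,\qquad\Delta=R_1-R_0,\qquad\delta^2(x)=\int_W(1+|s-s'|)^4\Delta(x,x')^2dx'.
$$
In such comparisons $\rho_i$ denotes the mean intensity of $\theta_i$. Let $N_k$ be the number of events in $Q_k$. For $x\in Q_k$ define
$$
G(x)=G_k=\sum_l\frac{(1+N_l)^q}{(1+|l-k|)^3},
$$
and set
$$
\mathcal E(\theta_0,\theta_1)=\int_WG\,(a^2+\delta^2)\,dx+\sum_{x\in N}G(x)\delta^2(x).
$$

**Theorem 1.** *There are constants $K$ and $q$, depending only on $M$ and $\kappa$ in Assumption 1, such that for every $D$, every finite pattern $N$ and all $\theta_0,\theta_1\in\Theta$,*
$$
\|y_{\theta_1}-y_{\theta_0}\|^2+\|\lambda_{\theta_1}^{1/2}-\lambda_{\theta_0}^{1/2}\|^2+\|\log\lambda_{\theta_1}-\log\lambda_{\theta_0}\|^2\le K\,\mathcal E(\theta_0,\theta_1).
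$$
*The same bound holds for $\sum_k(\langle F_k\rangle_{\theta_1}-\langle F_k\rangle_{\theta_0})^2$, where $F_k=\phi\{Y_k(\psi)\}$, $\|\psi\|\le1$, and $\phi\in C^2$ satisfies $|\phi'|,|\phi''|\le1$.*

By Young's inequality,
$$
\frac{\mathcal E}{A}\le K\big(\sup a^2+\sup\delta^2\big)\,\frac1A\sum_k(1+N_k)^{q+1}. \tag{7}
$$
The last factor has bounded moments under every model in $\Theta$, so errors in the prior are not amplified as the region grows. Since the theorem is deterministic, $\theta_1$ may depend on $N$ in any way.

**Corollary 1.** *Let $A\to\infty$ and let $N$ follow $\theta\in\Theta$. Let $\hat\theta$ be any estimator with values in $\Theta$ such that $\sup|\log\hat\rho-\log\rho|+\sup|\hat R-R|\to0$ in probability.*

*(i) $\operatorname{Reg}(y_{\hat\theta},\theta)\to0$.*

*(ii) Suppose that $\|\psi\|=\|\hat\psi\|=1$, that $\|\hat\psi-\psi\|\to0$ in probability, and that the variances of the $Y_k(\psi)$ are bounded away from zero. For a fixed threshold $z$, let $\pi_k$ be the posterior probability of $Y_k(\psi)>z$ under $\theta$, and $\hat\pi_k$ that of $Y_k(\hat\psi)>z$ under $\hat\theta$. Then $A^{-1}E\sum_k|\hat\pi_k-\pi_k|\to0$.*

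*(iii) In the setting of (ii), fix $c_0,\alpha_0>0$. Let a data-dependent set $\mathcal S$ of declared hot cells be either empty or of size at least $c_0A$, and satisfy $\sum_{k\in\mathcal S}(1-\hat\pi_k)\le\alpha_0|\mathcal S|$. Then its false discovery rate is at most $\alpha_0+o(1)$.*

Rules as in (iii) were proposed for spatial data by Sun et al. (2015). Over a bounded set of uniformly Lipschitz curves, $L^2$ consistency implies uniform consistency. Estimators of the kind studied by Li and Guan (2014) are therefore covered when they are consistent, the covariates are bounded, the curves are projected onto such a set containing the truth, and the remaining parameters are confined to a compact set as in Assumption 3b.

**Theorem 2.** *Under Assumptions 2 and 3, there are constants $c,K>0$ such that, for all large $A$,*
$$
c\,\varepsilon_A^2\le\inf_{\hat y}\sup_{\theta\in\Theta_F}\operatorname{Reg}(\hat y,\theta)\le\sup_{\theta\in\Theta_F}\operatorname{Reg}(y_{\hat\theta},\theta)\le K\varepsilon_A^2(\log A)^{14}.
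$$
*Here $\varepsilon_A$ is given by (4), $\hat\theta$ is given by (5), and the infimum is over all predictors.*

Fitting by pairs and plugging in is thus minimax up to logarithms, even among methods that use the full likelihood.

Li and Guan assume that the $C_j$ are Lipschitz at the origin, which is the case $\alpha=1$. The nonparametric regret is then $A^{-2/3}$, up to logarithms, for every $r\ge1$. By comparison, the square of their error bound for the temporal covariance is never smaller in order than $A^{-1/2}$. The regret is $o(A^{-1/2})$ however small $\alpha$ is. The reason is that eigenvalues are defined at lag zero, whereas by Theorem 1 the map is sensitive only to errors integrated over lags.

For the last result, let $N$ be Poisson with a fixed intensity $\Lambda^*$, and measure a risk map by its deviance
$$
\mathcal L(\lambda)=A^{-1}\int_W\{\lambda-\Lambda^*-\Lambda^*\log(\lambda/\Lambda^*)\}\,dx .
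$$

**Theorem 3.** *Let $\Theta_F$ satisfy Assumptions 2 and 3. There is a constant $K$ such that, for all large $A$ and every measurable $\Lambda^*$ with $0\le\Lambda^*\le M$,*
$$
E\Big\{\mathcal L(\lambda_{\tilde\theta})-\inf_{\theta\in\Theta_F}\mathcal L(\lambda_\theta)\Big\}\le K\varepsilon_A^{1/2}(\log A)^K .
$$

The true surface need not be Gaussian, stationary or smooth. Barnhard (2026) gives oracle inequalities of a similar kind for spatial shrinkage tuned by Stein's unbiased risk estimate.

We do not claim that the rate in Theorem 3 or the logarithmic factors are optimal. The searches in (5) and (6) establish what is attainable and are not efficient algorithms. All results concern exact posterior expectations, so they do not cover posterior modes, grid error or Monte Carlo error.

## Appendix A: Assumptions for the theoretical results

### A.1 Notation

For vectors, $|\cdot|$ is the maximum norm. A point lying in several cells is assigned to one of them. Sums over cells run over the cells of $W$. The positive constants $K$ and $c$ may change from line to line and depend only on the constants and the family $\mathcal C$ below. For a kernel $\Delta$ and a signed measure $\nu$, we write $\Delta\nu(x)=\int\Delta(x,x')\nu(dx')$.

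### A.2 Assumptions

- *Assumption 1.* For fixed $M<\infty$ and $\kappa\in(0,1]$, the class $\Theta$ consists of the models with $|\log\rho|\le M$,
$$
|R(x,x')|\le M(1+|s-s'|)^{-8},\qquad E\{Y(x)-Y(x')\}^2\le M|x-x'|^\kappa .
$$

- *Assumption 2.* Fix $M\ge2$ and integers $p,r\ge1$. Let $D=[0,n]^2$, and let $\rho_0$ be known with $|\log\rho_0|\le M$. The class $\Theta_F$ consists of all models with $\rho=\rho_0e^\gamma$ and with $R$ as in (2), having at most $p$ terms and $C_j\in\mathcal C$. The functions $\gamma$ and $\psi_j$ have continuous derivatives of orders $0,\dots,r$ bounded by $M$.

- *Assumption 3.* Fix $\alpha\in(0,2]$. Let $\mathcal C_\alpha$ be the set of stationary covariances on $\mathbb R^2$ with
$$
|C(u)|\le Me^{-|u|/M},\qquad C(0)-C(u)\le M|u|^\alpha .
$$
Either (a) $\mathcal C=\mathcal C_\alpha$, or (b) $\mathcal C=\{C_\vartheta\}\subset\mathcal C_\alpha$, where $\vartheta$ ranges over a bounded Euclidean set, $\vartheta\mapsto C_\vartheta$ is Lipschitz in the supremum norm, and some $C_\vartheta$ is nonnegative and not identically zero.

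Exponential covariances with variance and range in a compact subset of $(0,\infty)^2$ satisfy (b) for large $M$. Assumptions 2 and 3 imply Assumption 1 with $\kappa=\min(\alpha,1)$ and a larger $M$.

## Appendix B: Technical proofs

### B.1 Posterior identities

It suffices to prove Theorem 1 for kernels of finite rank. The Mercer truncations of $R$ converge uniformly on the compact set $W$. They preserve the increment bound of Assumption 1, and eventually satisfy its decay bound with $2M$. The truncated fields converge in mean square, uniformly in $x$, so their exponentials converge in every moment. All the posterior expectations considered here therefore converge pointwise, and the inequalities pass to the limit by Fatou's lemma. The same argument extends (B.1), Lemmas 2 and 3, and (B.11) to general kernels.

Accordingly, let $Y=\sum_{i\le m}z_ie_i$, with $z$ standard normal and the $e_i$ continuous. Let $\nabla F$ be the signed measure, or its density, that represents the derivative of $F$ with respect to $Y$. In Sections B.1–B.3, Var and Cov refer to the posterior.

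**Lemma 1.** *Let $\theta\in\Theta$, and let $N$ be a nonnegative measure with finite support. Write $y=y_\theta$ and $\lambda=\lambda_\theta$. For smooth functionals $F$ and $S$ of finite variance,*
$$
y=R(N-\lambda\,dx), \tag{B.1}
$$
$$
\operatorname{Var}F\le\Big\langle\iint R\,d\nabla F\,d\nabla F\Big\rangle,\qquad\operatorname{Var}F\le\Big\langle\int\frac{(\nabla F)^2}{\Lambda}\,dx\Big\rangle, \tag{B.2}
$$
$$
ce^{y(x)}\le\lambda(x)\le\langle\Lambda(x)^3\rangle^{1/3}\le Ke^{y(x)}, \tag{B.3}
$$
$$
\int\operatorname{Cov}\{Y(x),S\}^2dx+\int\operatorname{Cov}\{\Lambda(x),S\}^2\Big(\frac1\lambda+\frac1{\lambda^2}\Big)dx+\sum_k\operatorname{Cov}(F_k,S)^2\le K\operatorname{Var}S. \tag{B.4}
$$
*The second bound in (B.2) applies when $\nabla F$ has a density.*

*Proof.* The posterior density of $z$ is proportional to $e^{-V}$, where $V=z^{\mathrm T}z/2-\Phi$. The identity $\langle\nabla_zV\rangle=0$ gives (B.1).

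The Hessian of $V$ is $I+(\int\Lambda e_ie_j\,dx)_{ij}$, which is positive definite. The inequality of Brascamp and Lieb (1976) then states that $\operatorname{Var}F\le\langle\nabla_zF^{\mathrm T}(\nabla_z^2V)^{-1}\nabla_zF\rangle$. With $e_b=\sum b_ie_i$, this quadratic form equals
$$
\sup_{b\in\mathbb R^m}\Big\{2\int e_b\,d\nabla F-b^{\mathrm T}b-\int\Lambda e_b^2\,dx\Big\}.
$$
Dropping either negative term gives (B.2).

For $j\ge0$, the second derivative of $\log\langle e^{jY(x)}\rangle$ in $j$ is the variance of $Y(x)$ after mass $j$ is added to $N$ at $x$. By (B.2) it lies in $[0,R(x,x)]$. Hence $e^{jy}\le\langle e^{jY}\rangle\le e^{jy+Kj^2}$, which proves (B.3).

The operator $R$ has norm at most $K$ on $L^2(W)$. Let $\|f\|\le1$ and $\sum b_k^2\le1$. The first bound in (B.2), together with (B.3), shows that $\int fY$, $\int f\Lambda/\lambda$ and $\sum b_kF_k$ have variances at most $K$. The second shows that $\int f\Lambda/\lambda^{1/2}$ has variance at most $1$. Apply the Cauchy–Schwarz inequality to their covariances with $S$, and take suprema over $f$ and $b$, to obtain (B.4). ∎

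### B.2 A local bound on the risk map

The next lemma prevents the posterior intensity from building up far from the data. This is the step that uses the dimension of the plane. The proof uses the localization identity familiar from Schrödinger operators (Cycon et al., 1987). The cutoff varies only across shells of small mass, a device used for elliptic equations by Bella and Schäffner (2021).

**Lemma 2.** *Let $q=54(1+24/\kappa)$. For every $\theta\in\Theta$, every finite pattern and every $x\in Q_k$,*
$$
\lambda(x)+|y(x)|+N_k\le KG_k^{1/6}.
$$

*Proof.* Translate so that $k=0$. Put
$$
m_l=N_l+\int_{Q_l}\lambda\,dx,\qquad\mu_l=1+\sum_{l'}\frac{m_{l'}}{(1+|l-l'|)^6},\qquad H=\max_l\frac{1+N_l}{(1+|l|)^{1/2}}.
$$

*Step 1: masses control values.* By (B.1), $|y|\le K\mu_l$ on $Q_l$. For $x,x'\in Q_l$ and $x''\in Q_{l'}$, Assumption 1 gives
$$
|R(x,x'')-R(x',x'')|\le K\min\{|x-x'|^{\kappa/2},(1+|l-l'|)^{-8}\}\le\frac{K|x-x'|^{\kappa/8}}{(1+|l-l'|)^{6}}.
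$$
Thus $|y(x)-y(x')|\le K\mu_l|x-x'|^{\kappa/8}$. It follows that $y\ge y(x)-K$ on a subset of $Q_l$ of volume at least $\mu_l^{-24/\kappa}$. Since $\int_{Q_l}\lambda\le\mu_l$, (B.3) yields
$$
e^{y(x)}\le K\mu_l^{1+24/\kappa},\qquad x\in Q_l. \tag{B.5}
$$

*Step 2: choice of a scale.* Let $w_i=\sum_{|l|=i}m_l$ and $V_i=w_0+\dots+w_i$. Let $\eta\in(0,1]$ be a constant to be chosen; until then, $K$ does not depend on $\eta$. Let $L\ge1$ be the smallest integer such that $V_i\le\eta i^3$ for all $i>L$. It exists because the total mass is finite, and either $L=1$ or $V_L>\eta L^3$.

Dyadic summation gives $\sum_{i>4L}w_ii^{-b}\le K\eta L^{3-b}$ for $b=6$ and $b=7/2$. The case $b=6$ and (B.5) show that
$$
\mu_l\le KL^3\quad\text{and}\quad y\le K\log(2L)\ \text{on }Q_l,\qquad|l|\le2L. \tag{B.6}
$$

*Step 3: a cutoff.* Put $\bar w_h=\sum_iw_i(1+|i-h|)^{-7/2}$. Then
$$
\sum_{h=L}^{2L-1}\bar w_h\le KV_{4L}+KL\sum_{i>4L}w_ii^{-7/2}\le K\eta L^3.
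$$
So there is a set $P\subset\{L,\dots,2L-1\}$ with $|P|\ge L/2$ on which $\bar w_h\le K\eta L^2$. Let $g_i=|\{h\in P:h\ge i\}|/|P|$, and let $g(x)=g_{|l|}$ on $Q_l$. Then $g=1$ for $|l|\le L$ and $g=0$ for $|l|\ge2L$. For $i<j$,
$$
\frac{(g_i-g_j)^2}{(1+j-i)^8}\le\frac1{|P|^2}\sum_{h\in P,\ i\le h<j}\frac1{(1+j-i)^7}\le\frac1{|P|^2}\sum_{h\in P}\frac1{(1+|i-h|)^{7/2}(1+|j-h|)^{7/2}}.
$$
Consequently,
$$
\sum_{i<j}\frac{(g_i-g_j)^2w_iw_j}{(1+j-i)^8}\le\frac1{|P|^2}\sum_{h\in P}\bar w_h^2\le K\eta^2L^3. \tag{B.7}
$$

*Step 4: positive definiteness.* Write $\bar\nu=N-\lambda\,dx$. By (B.1) and symmetry,
$$
\int g^2y\,d\bar\nu=\iint\Big[g(x)g(x')+\tfrac12\{g(x)-g(x')\}^2\Big]R(x,x')\,\bar\nu(dx)\bar\nu(dx').
$$
The first part is nonnegative, and the second is at least $-K\eta^2L^3$ by (B.7). The cells with $|l|\le2L$ contain at most $KHL^{5/2}$ events. With (B.6), this gives
$$
\int g^2y\lambda\,dx\le KHL^{5/2}\log(2L)+K\eta^2L^3.
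$$
By (B.3), $\lambda\le y\lambda+K$, and the support of $g$ has volume at most $KL^2$. Therefore
$$
V_L\le KHL^{5/2}\log(2L)+K_0\eta^2L^3,
$$
with $K_0\ge1$ independent of $\eta$. Take $\eta=1/(2K_0)$. If $L>1$, then $V_L>\eta L^3$ forces $L^{1/2}\le KH\log(2L)$. In all cases $L\le KH^3$, and so $\mu_0\le KH^9$. The lemma follows from Step 1, (B.3) and $H^q\le G_0$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Interpolate $(\log\rho,R)$ linearly between the two models, with parameter $\tau\in[0,1]$. The path stays in $\Theta$. Put
$$
\nu=N-\Lambda\,dx,\qquad v=a+\Delta\nu,\qquad S=\int a\,d\nu+\frac12\iint\Delta\,d\nu\,d\nu .
$$
Gaussian integration by parts gives the interpolation formula $\partial_\tau E\Psi=E\{\partial_\tau\Psi+\frac12\iint\Delta\,d\nabla^2\Psi\}$. We apply it to $\Psi=Fe^\Phi$, whose derivatives grow at most exponentially in $z$ for the functionals used below.

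Here $\nabla\Phi=\nu$, the measure $\nabla^2\Phi$ is $-\Lambda\,dx$ placed on the diagonal, and $\partial_\tau\log\Lambda(x)=a(x)-\Delta(x,x)/2$. The terms involving $\int\Delta(x,x)\Lambda\,dx$ cancel, leaving
$$
\partial_\tau E(Fe^\Phi)=E\Big[e^\Phi\Big\{F\Big(S-\frac12\int\Delta(x,x)\,dN\Big)+\partial_\tau F+\int\Delta\nu\,d\nabla F+\frac12\iint\Delta\,d\nabla^2F\Big\}\Big]. \tag{B.8}
$$
After normalization, we obtain
$$
\begin{aligned}
\partial_\tau y(x)&=\langle\Delta\nu(x)\rangle+\operatorname{Cov}\{Y(x),S\},\\
\partial_\tau\lambda(x)&=\langle\Lambda(x)v(x)\rangle+\operatorname{Cov}\{\Lambda(x),S\},\\
\partial_\tau\langle F_k\rangle&=\Big\langle\phi'\int_{Q_k}\psi\,\Delta\nu\,dx\Big\rangle+\frac{\langle\phi''\rangle}2\iint_{Q_k^2}\psi(t)\Delta(x,x')\psi(t')\,dx\,dx'+\operatorname{Cov}(F_k,S).
\end{aligned}
$$
Since $\nabla S=-\Lambda v$, (B.2) gives $\operatorname{Var}S\le\langle\int\Lambda v^2dx\rangle$. Moreover, $\langle\Lambda v\rangle^2\le\lambda\langle\Lambda v^2\rangle$, and $\langle\Lambda v\rangle^2\le K\lambda^2\langle v^2\rangle$ by (B.3). Using (B.4), we conclude that
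$$
\begin{aligned}
&\|\partial_\tau y\|^2+\|\partial_\tau\lambda^{1/2}\|^2+\|\partial_\tau\log\lambda\|^2+\sum_k(\partial_\tau\langle F_k\rangle)^2\\
&\qquad\le K\|\Delta\|^2+K\int\big\langle(1+\Lambda)\{a^2+(\Delta\nu)^2\}\big\rangle\,dx.
\end{aligned}\tag{B.9}
$$

By Lemma 2, the terms in $\|\Delta\|^2$ and $a^2$ are at most $K\mathcal E$. For the remaining term, put $w=(1+|s-s'|)^3$ and $|\nu|=N+\Lambda\,dx$. Then
$$
\Delta\nu(x)^2\le U(x)\int w\,\Delta(x,x')^2\,|\nu|(dx'),\qquad U(x)=\int w^{-1}\,|\nu|(dx').
$$
The definition of $G$ implies $G_l\le(1+|l-k|)^3G_k$. Minkowski's inequality, (B.3) and Lemma 2 therefore give, for $x\in Q_k$,
$$
\langle U(x)^3\rangle^{1/3}\le K\sum_l(1+|l-k|)^{-3}G_l^{1/6}\le KG_k^{1/6}.
$$
Hölder's inequality with three factors now yields
$$
\begin{aligned}
\langle\{1+\Lambda(x)\}\Delta\nu(x)^2\rangle&\le KG(x)^{1/3}\int w\,\Delta(x,x')^2\{N(dx')+G(x')^{1/6}dx'\}\\
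&\le K\int w^{4/3}\Delta(x,x')^2G(x')\{N(dx')+dx'\}.
\end{aligned}
$$
The integral of this expression over $x$ is at most $K\mathcal E$. So (B.9) is at most $K\mathcal E$, uniformly in $\tau$, and integration over $\tau$ proves the theorem. ∎

*Proof of Corollary 1.* Assumption 1 gives $\delta^2\le K\sup|\Delta|$. Also, $a$ and $\Delta$ are bounded, and each $N_k$ has bounded moments of all orders. By (7) and the Cauchy–Schwarz inequality, $E\,\mathcal E(\theta,\hat\theta)=o(A)$. This proves (i).

For (ii), fix $\eta>0$ and choose smooth functions with
$$
1_{(z+\eta,\infty)}\le\phi_-\le1_{(z,\infty)}\le\phi_+\le1_{(z-\eta,\infty)}.
$$
Then $\hat\pi_k$ lies between the two numbers $\langle\phi_\pm\{Y_k(\hat\psi)\}\rangle_{\hat\theta}$. By Theorem 1, replacing $\hat\theta$ by $\theta$ changes them by an amount whose expected average over $k$ tends to zero. Replacing $\hat\psi$ by $\psi$ then changes them by at most $K_\eta\|\hat\psi-\psi\|\langle\int_{Q_k}Y^2\rangle_\theta^{1/2}$, whose expectation also tends to zero. The resulting two numbers enclose $\pi_k$, and their expected difference is at most $P\{|Y_k(\psi)-z|\le\eta\}=O(\eta)$. Let $\eta\to0$.

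For (iii), condition on $N$. The false discovery rate is
$$
E\frac{\sum_{k\in\mathcal S}(1-\pi_k)}{\max(|\mathcal S|,1)}\le\alpha_0+\frac{E\sum_k|\hat\pi_k-\pi_k|}{c_0A}.\qquad∎
$$

### B.4 Auxiliary results

**Lemma 3.** *Consider two LGCPs on a finite union of closed boxes. Suppose that they have the same mean intensity, with $|\log\rho|\le M$, and continuous covariances bounded by $M$. Their total variation distance is at most $K\|R_1-R_0\|$, where $K$ depends only on $M$.*

*Proof.* The density of $N$ relative to the unit Poisson process is a constant multiple of $Ee^\Phi$. By (B.8) with $F=1$ and $a=0$, its logarithmic derivative along the linear path is $\langle I\rangle/2$, where
$$
I=\iint\Delta\,d\nu\,d\nu-\int\Delta(x,x)\,dN .
$$
Given $\Lambda$, this is the double compensated Poisson integral of $\Delta$. Its conditional second moment is $2\iint\Delta^2\Lambda(x)\Lambda(x')\,dx\,dx'$ (Last and Penrose, 2017, Chapter 12). The derivative of the density therefore has $L^1$ norm at most $E_\tau|I|/2\le K\|\Delta\|$. Integrate over $\tau$. ∎

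From now on Assumptions 2 and 3 hold, $\rho_0$ is the offset, and $A$ is large.

**Lemma 4.** $\log|\mathcal N|\le KA\varepsilon^2\log^3A$.

*Proof.* We first cover $\mathcal C_\alpha$ in $L^2([-\ell,\ell]^2)$. Write $C(u)=\int\cos(\omega^{\mathrm T}u)\,\sigma(d\omega)$. The truncation inequality for characteristic functions, applied in each coordinate, gives $\sigma(|\omega|>v)\le Kv^{-\alpha}$ for all $v>0$. Take $v=\varepsilon^{-1/(1+\alpha)}$ and split the frequencies into three ranges.

Frequencies with $|\omega|>\varepsilon^{-1/\alpha}$ contribute at most $K\varepsilon$, uniformly in $u$.

Frequencies with $v<|\omega|\le\varepsilon^{-1/\alpha}$ have mass at most $Kv^{-\alpha}$. Following Maurey's argument (Pisier, 1981), sample $\lceil v^2\rceil$ of them independently from the normalized measure. The average of their cosines, multiplied by the mass, has root mean square $L^2$ error at most $K\ell v^{-\alpha-1}=K\ell\varepsilon$. Fix a sample attaining this bound. Round the mass to a multiple of $\varepsilon$ and the frequencies to a grid of mesh $\varepsilon/\ell$. The error remains at most $K\ell\varepsilon$, and there are at most $\exp(Kv^2\log A)$ outcomes.

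The contribution of $|\omega|\le v$ is uniformly within $K\varepsilon$ of its Taylor polynomial of degree $\lceil20v\ell\rceil$. These polynomials lie in a ball of radius $K\ell$ in a space of dimension at most $Kv^2\ell^2$. That ball is covered by $\exp(Kv^2\log^3A)$ balls of radius $\ell\varepsilon$.

Thus $\mathcal C_\alpha$ has log covering number at most $Kv^2\log^3A$ at radius $K\ell\varepsilon$. In case (b), the corresponding bound for $\mathcal C$ is $K\log A$.

The curves $\gamma$ and $\psi_j$ have log covering number at most $K\varepsilon^{-1/r}$ at radius $\varepsilon$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Combine these covers and select one model from each nonempty part. This gives a $K\ell\varepsilon$-net of $\mathbf m(\Theta_F)$. Finally, (4) implies $\varepsilon^{-1/r}\le A\varepsilon^2$ and, in case (a), $v^2\le A\varepsilon^2$. ∎

**Lemma 5.** *There is a statistic $\bar G\ge\sum_kG_k$ such that, for all $\theta_0,\theta_1\in\Theta_F$,*
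$$
\mathcal E(\theta_0,\theta_1)\le K\bar G\,\{\ell^6\|\mathbf m(\theta_1)-\mathbf m(\theta_0)\|^2+A^{-1}\}.
$$
*Moreover, $E\bar G\le KA$ under every model in $\Theta_F$ and in the setting of Theorem 3.*

*Proof.* Let $\zeta=\|\mathbf m(\theta_1)-\mathbf m(\theta_0)\|$. The components of $\mathbf m$ are bounded above and below. Taking logarithms gives $\int_Ta^2dt\le K\zeta^2$, and shows that $\Delta$ has norm at most $K\ell\zeta$ on $[-\ell,\ell]^2\times T^2$. Put
$$
\bar\delta^2(t)=\int_{\mathbb R^2}\int_T(1+|u|)^4\Delta(u,t,t')^2\,dt'\,du .
$$
Then $\delta(x)\le\bar\delta(t)$. Exponential decay gives $\int_T\bar\delta^2\le K(\ell^6\zeta^2+A^{-1})$. The function $\bar\delta$ is $K$-Lipschitz because the $\psi_j$ are.

Divide $T$ into $n$ equal intervals $I_i$, and let $\Gamma_i=\sum_{x\in N,\,t\in I_i}G(x)$. Since $\sup_{I_i}\bar\delta^2\le2n\int_{I_i}\bar\delta^2+Kn^{-2}$, the asserted inequality holds with
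$$
\bar G=\sum_kG_k+n\max_i\Gamma_i .
$$

To bound $E\bar G$, condition on the true intensity $\Lambda$ and on the spatial coordinates of the events. This fixes $G$. The event times are then independent, with densities bounded by $b(s)=\sup_t\Lambda(s,t)/\int_T\Lambda(s,t)\,dt$. Each $\Gamma_i$ has conditional mean at most $n^{-1}\sum_{x\in N}G(x)b(s)$, and the conditional variances sum to at most $\sum_{x\in N}G(x)^2$. Hence
$$
E\max_i\Gamma_i\le n^{-1}E\sum_{x\in N}G(x)b(s)+\Big\{E\sum_{x\in N}G(x)^2\Big\}^{1/2}.
$$
Both expectations on the right are at most $KA$, by the Mecke formula $E\sum_{x\in N}f(x,N)=E\int f(x,N\cup\{x\})\Lambda(x)\,dx$. Indeed, adding an event multiplies $G$ by at most $2^q$, and both $G_k$ and $\sup_t\Lambda(s,t)$ have bounded moments of all orders. Since $A=n^2$, we obtain $E\bar G\le KA$. ∎

### B.5 Proof of the upper bound in Theorem 2

The blocks have sides at least $A^c$. Their $\ell$-neighborhoods therefore lie in $D$ and are separated by at least $A^c$. In particular, $E\hat m_i(f)=(f,\mathbf m(\theta))$. We claim that
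$$
\operatorname{var}\hat m_i(f)\le\sigma^2:=K\ell^4/|B_i|\le K\varepsilon^2\log^8A\qquad\text{when }\|f\|=1. \tag{B.10}
$$

The product densities are $\rho^{(j)}(x_1,\dots,x_j)=\prod_i\rho(x_i)\exp\{\sum_{i<i'}R(x_i,x_{i'})\}$, and they are bounded for $j\le4$. The sum over single events has variance at most $K|B_i|$. In the variance of the sum over pairs, the terms with two or three distinct events are at most $K\ell^2|B_i|$, by the Cauchy–Schwarz inequality. For two disjoint pairs, each of spatial length at most $\ell$,
$$
|\rho^{(4)}(x_1,x_1',x_2,x_2')-\rho^{(2)}(x_1,x_1')\rho^{(2)}(x_2,x_2')|\le K\min\{1,e^{-(|s_1-s_2|-2\ell)/M}\}.
$$
The right side integrates over $s_2$ to at most $K\ell^2$, and $\int|f_2|\le K\ell$. These terms thus contribute at most $K\ell^4|B_i|$, which proves (B.10).

On the union of the enlarged blocks, compare $R$ with the covariance obtained by deleting its entries between different blocks. By Lemma 3, the block patterns are within $A^{-2}$, in total variation, of independent patterns with the same marginal laws. For independent patterns, the inequalities of Chebyshev and Hoeffding give
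$$
P\{|\operatorname{median}_i\hat m_i(f)-(f,\mathbf m(\theta))|>2\sigma\}\le e^{-J/8}.
$$
By Lemma 4, $|\mathcal N|^2e^{-J/8}\le A^{-2}$. Hence, outside an event of probability at most $2A^{-2}$, every median in (5) is within $2\sigma$ of its target.

Let $\theta^*\in\mathcal N$ be nearest to $\theta$. Outside the exceptional event, the criterion in (5) is at most $2\sigma+\varepsilon\log^2A$ at $\theta^*$, and therefore also at $\hat\theta$. Taking $f$ in the direction of $\mathbf m(\hat\theta)-\mathbf m(\theta^*)$ gives
$$
\|\mathbf m(\hat\theta)-\mathbf m(\theta)\|\le4\sigma+3\varepsilon\log^2A\le K\varepsilon\log^4A.
$$
By Theorem 1 and Lemma 5, these outcomes contribute at most $K\varepsilon^2\log^{14}A$ to the regret. By (7) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $K/A$. ∎

### B.6 Proof of the lower bound in Theorem 2

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $b\in\{0,1\}^d$ are within $1/2$ in total variation whenever the Hamming distance $d_H(b,b')$ is one. Then every estimator $\hat b$ satisfies $\max_bE_bd_H(\hat b,b)\ge d/4$. In particular, for some $b$,
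$$
P_b\{d_H(\hat b,b)\ge d/8\}\ge1/8.
$$
Because the target $y_\theta$ depends on the data, we must show how to decode $b$ from a predictor $\hat y$. Both constructions use one component and $\gamma=0$.

*The spatial term, in case (a).* Let $\chi$ be smooth, nonnegative and positive definite, with support in $[-1,1]^2$, with $\chi(0)=1$, and with $\chi>0$ on $[-1/2,1/2]^2$. A normalized self-convolution of a symmetric bump has these properties. Put
$$
v=\lfloor A^{1/(4+2\alpha)}\rfloor,\qquad\eta=c_1A^{-1/2},\qquad\chi_j(u)=\chi(u)\cos(2\pi j^{\mathrm T}u),\quad j\in\{1,\dots,v\}^2 .
$$
Take $\psi_1=1$ and $C_b=\eta\sum_jb_j\chi_j$. These functions are positive definite and bounded by $c_1$, and
$$
C_b(0)-C_b(u)\le K\eta v^2\min(1,v^2|u|^2)\le Kc_1|u|^\alpha .
$$
They therefore belong to $\mathcal C_\alpha$ when $c_1$ is small. By Lemma 3, neighboring laws are within $K\eta A^{1/2}\le1/2$, again for small $c_1$.

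Define
$$
V_j(s)=\int\chi_j(s-s')\{N(dx')-\rho_0(x')\,dx'\},\qquad\tilde y_b=\eta\sum_jb_jV_j .
$$
The Fourier transform of $\chi$ decreases rapidly, so that of $C_b$ is at most $K\eta$. The operator $R_b$ thus has norm at most $K\eta$. By (B.1) and Jensen's inequality,
$$
E_b\|y_b-\tilde y_b\|^2=E_b\|R_b(\lambda_b-\rho_0)\|^2\le K\eta^2E_b\|\Lambda-\rho_0\|^2\le K\eta^2A.
$$

Let $\Sigma_{jj'}=A^{-1}\int_{[1,n-1]^2}V_jV_{j'}\,ds$. A linear statistic $\int f\,dN$ of a Cox process has variance at least $\int f^2\rho\,dx$. The cosines are orthogonal on $[-1/2,1/2]^2$, where $\chi$ is bounded below. Hence $E_b\Sigma\succeq c_2I$ for some $c_2>0$.

The process has a fixed finite range of dependence and $|\chi_j|\le1$, so each entry of $\Sigma$ has variance at most $K/A$. The squared Frobenius norm of $\Sigma-E_b\Sigma$ therefore has mean at most $Kv^4/A$, which tends to zero. Thus $\Sigma\succeq c_2I/2$ with probability tending to one, uniformly in $b$.

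Let $\hat b$ minimize $\|\hat y-\tilde y_b\|$ over $b$. On the event just described,
$$
4\|\hat y-\tilde y_b\|^2\ge\|\tilde y_{\hat b}-\tilde y_b\|^2\ge\tfrac12c_2A\eta^2d_H(\hat b,b).
$$
For the index $b$ supplied by Assouad's lemma, it follows that
$$
A^{-1}E_b\|\hat y-y_b\|^2\ge c\eta^2v^2-K\eta^2\ge cA^{-(1+\alpha)/(2+\alpha)}.
$$

*The temporal term, in both cases.* Fix a nonnegative $C\in\mathcal C$ with $C(0)>0$. In case (a), a small multiple of $\chi$ will do. Let $g$ be smooth and supported in $(0,1)$, with $\int g=0$ and $\int g^2=1$. Put $d=\lceil A^{1/(2r+1)}\rceil$, $\eta=c_1d^{-r}$ and
$$
\psi_b(t)=(1+\eta^2)^{-1/2}\Big\{1+\eta\sum_{i=0}^{d-1}(2b_i-1)g(td-i)\Big\}.
$$
For small $c_1$, these unit vectors satisfy Assumption 2 and are at least $1/2$ everywhere. By Lemma 3, neighboring laws are within $K(A\eta^2/d)^{1/2}\le1/2$.

Under $b$ we have $y_b=\bar\xi(s)\psi_b(t)$, where $\bar\xi=E_b(\xi\mid N)$. We first show that $\bar\xi$ is not small. Let $e(s)=N_k-EN_k$ on the $k$th square, and let $\Xi=\int_D\xi e\,ds$. Gaussian integration by parts gives
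$$
E_b\Xi=\sum_k\iint_{Q_k^2}C(s-s')\psi_b(t')\rho_0(x')\,dx\,dx'\ge cA.
$$
The conditional variance of $\Xi$ given $\xi$ has mean at most $KA$. The gradient of $E_b(\Xi\mid\xi)$ with respect to $\xi$ has expected squared $L^2$ norm at most $KA$. The Gaussian Poincaré inequality bounds the variance of $E_b(\Xi\mid\xi)$ by this quantity times the operator norm of $C$. Hence $\operatorname{var}_b\Xi\le KA$.

It follows that $\int\bar\xi e\,ds=E_b(\Xi\mid N)\ge cA$ with probability tending to one. By Markov's inequality, $\|e\|^2\le KA$ with probability at least $31/32$. Therefore $\|\bar\xi\|^2\ge cA$ with probability at least $15/16$, for every $b$.

Let $\hat b$ minimize the distance from $\hat y$ to the subspace $\{f(s)\psi_b(t):f\in L^2(D)\}$. The distance from $y_b$ to the subspace indexed by $\hat b$ is then at most $2\|\hat y-y_b\|$. Consequently,
$$
4\|\hat y-y_b\|^2\ge\|\bar\xi\|^2\{1-(\psi_b,\psi_{\hat b})^2\}\ge\|\bar\xi\|^2\eta^2d_H(\hat b,b)/d .
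$$
For some $b$, the right side is at least $cA\eta^2$ with probability at least $1/16$. The regret at that $b$ is at least $c\eta^2\ge cA^{-2r/(2r+1)}$. ∎

### B.7 Proof of Theorem 3

We first compare the maps computed from $N$ and from $N'$. Along the path $N'+\tau N''$ we have $\partial_\tau\lambda(x)=\operatorname{Cov}\{\Lambda(x),\int Y\,dN''\}$, the covariance being taken under the posterior. By (B.2) and (B.4), for every $\theta\in\Theta_F$,
$$
\|\lambda_\theta^{1/2}-(\lambda'_\theta)^{1/2}\|^2+\|\log\lambda_\theta-\log\lambda'_\theta\|^2\le K\iint\frac{N''(dx)N''(dx')}{(1+|s-s'|)^{8}}. \tag{B.11}
$$
The right side has mean at most $K\varepsilon A$.

By Lemma 2, each risk map computed from $N$ or $N'$ has integral at most $K\bar G$. Also $\bar G\ge A$. Any two such maps therefore satisfy
$$
A|\mathcal L(\lambda_1)-\mathcal L(\lambda_2)|\le K\bar G^{1/2}\big(\|\lambda_1^{1/2}-\lambda_2^{1/2}\|+\|\log\lambda_1-\log\lambda_2\|\big).
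$$
Combining this with (B.11) gives
$$
E\max_{\theta\in\mathcal N}|\mathcal L(\lambda_\theta)-\mathcal L(\lambda'_\theta)|\le K\varepsilon^{1/2}. \tag{B.12}
$$
Combining it with Theorem 1 and Lemma 5 gives
$$
E\Big\{\min_{\theta\in\mathcal N}\mathcal L(\lambda_\theta)-\inf_{\theta\in\Theta_F}\mathcal L(\lambda_\theta)\Big\}\le K\varepsilon\log^5A. \tag{B.13}
$$

Up to a term that does not depend on $\theta$, we have $A^{-1}\mathrm{CV}(\theta)=\mathcal L(\lambda'_\theta)-Z_\theta$, where
$$
Z_\theta=(\varepsilon A)^{-1}\int\log\lambda'_\theta\,(dN''-\varepsilon\Lambda^*dx).
$$
The pattern $N''$ is Poisson and independent of $N'$. By Lemma 2 and (B.3), $|\log\lambda'_\theta|\le B:=K(1+\max_lN'_l)^{q/6}$. Since $\Lambda^*\le M$, we have $EB\le K(\log A)^{q/6}$. Conditionally on $N'$, Bernstein's inequality for Poisson integrals gives
$$
E\Big(\max_{\theta\in\mathcal N}|Z_\theta|\,\Big|\,N'\Big)\le KB\Big\{\Big(\frac{\log(2|\mathcal N|)}{\varepsilon A}\Big)^{1/2}+\frac{\log(2|\mathcal N|)}{\varepsilon A}\Big\}.
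$$
By Lemma 4,
$$
E\max_{\theta\in\mathcal N}|Z_\theta|\le K\varepsilon^{1/2}(\log A)^K. \tag{B.14}
$$
Since $\tilde\theta$ minimizes CV, its expected excess deviance is at most twice (B.12), plus twice (B.14), plus (B.13). ∎
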